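\documentclass[onecolumn,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newcommand{\E}{\mathsf{E}}
\newcommand{\Prob}{\mathsf{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\rg}{r_T^{\mathrm{gap}}}
\newcommand{\rt}{r_T^{\mathrm{tail}}}

\begin{document}
\title{Minimax Estimation of Heavy-Tailed AR Models\\ with Data Missing Not at Random}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Methods for fitting an autoregressive (AR) model to an incomplete time series usually assume that the missing-data mechanism is ignorable, or else that its form is known. In this paper we drop both assumptions. The probability that a sample is lost may depend in any unknown way on its value and on the whole past, provided that it is at most $\rho<1$. For the stable Student's $t$ AR(1) model with $\nu$ degrees of freedom and coefficient $\lambda$, we prove that the minimax rate for $\lambda$ from $T$ time steps is $T^{-e}$ with
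$e=\max\{1/\nu,\min\{1/2,\,1-\log|\lambda|/\log\rho\}\}$.
Away from the phase boundaries, the upper and lower bounds match up to constants, and the complete-data rate survives if and only if $\rho<|\lambda|^2$ or $\nu<2$. With Gaussian innovations and $\rho>|\lambda|$, the rate is $1/\log T$. The same results hold for every simple eigenvalue of a vector AR(1) model. We also locate the threshold for identifiability of the intercept, and find the exact rate when the mechanism may depend on future values.
\end{abstract}

\begin{IEEEkeywords}
AR model, heavy tails, missing not at random, minimax rate, optional stopping, phase transition
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{T}{he} autoregressive (AR) model is the standard description of a signal that remembers its past. Its first-order version in dimension $d$ is
\begin{equation}
y_t=\varphi_0+\Phi y_{t-1}+\varepsilon_t,\label{eq:ar}
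\end{equation}
where $\varphi_0$ is an intercept, $\Phi$ is a $d\times d$ matrix, and the $\varepsilon_t$ are independent innovations. The eigenvalues of $\Phi$ give the decay rates and frequencies of the signal.

Financial and biological records often contain shocks too large for a Gaussian law, and the innovations are then commonly given a Student's $t$-distribution with $\nu$ degrees of freedom. Large shocks are informative. When $\nu<2$, the coefficients can be estimated from $T$ complete samples at the rate $T^{-1/\nu}$ \cite{dkl}.

Such records also tend to have gaps. Liu, Kumar and Palomar \cite{lkp} developed a stochastic EM algorithm for the Student's $t$ AR(1) model with missing values, later extended to vector models in \cite{zlkp}. Their likelihood rests on the assumption that the missing-data mechanism is ignorable \cite{lr}. Yet the causes of missing values listed in \cite{lkp} include illiquid stocks, failing sensors and discarded measurements. In each case the chance of losing a sample may well depend on its value. The data are then missing not at random (MNAR), and it is unclear how well the dynamics can be learned by any method.

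Existing theory covers other situations. Error bounds for vector AR models are given in \cite{jw,dc} for sampling that is independent of the signal. Plevrakis \cite{ple} allows value-dependent censoring of a Gaussian model, with oracle access to the censoring sets. Duffie and Glynn \cite{dg} allow state-dependent sampling times with a modeled intensity. For independent samples, Ma \emph{et al.} \cite{ma} introduced realisable contamination, in which the mechanism is unknown and only its strength is bounded. This is the closest framework to ours. At a fixed contamination level, the optimal errors for Gaussian means, covariances and regression coefficients decay only logarithmically in the sample size \cite{ma,vphk}; see also \cite{dkp}. We know of no earlier minimax rates for an autoregression under an unknown MNAR mechanism.

In this paper we determine these rates. Suppose that the probability of losing $y_t$ is an arbitrary function of the present and the past, hidden values included, and is at most $\rho$. For $2<\nu\le\infty$, we prove that a simple eigenvalue $\lambda$ of $\Phi$ has the minimax rate
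\begin{equation}
\begin{cases}
T^{-1/2}, & \sqrt\rho<|\lambda|<1,\\
T^{-(1-\log|\lambda|/\log\rho)}, & \rho^{1-1/\nu}<|\lambda|<\sqrt\rho,\\
T^{-1/\nu}\quad(1/\log T\text{ if }\nu=\infty), & |\lambda|<\rho^{1-1/\nu}.
\end{cases}\label{eq:phases}
\end{equation}
For $\nu<2$ the rate is always $T^{-1/\nu}$. Thus two separate features overcome the logarithmic barrier known for independent Gaussian data: a memory that outlasts the gaps, and heavy tails. Either can restore the complete-data rate, even though a constant fraction of the samples is removed by an unknown rule. The benefit of memory requires that the rule cannot see the future, and we show that it disappears otherwise.

Section \ref{sec:form} states the problem, and Section \ref{sec:tools} recalls two classical ideas. Section \ref{sec:est} constructs the estimators. Section \ref{sec:minimax} proves their optimality, Section \ref{sec:ex} gives an example, and Section \ref{sec:con} concludes. The longer proofs are in the appendices.

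\section{Problem Formulation}\label{sec:form}

Let $y_1,\ldots,y_T\in\mathbb R^d$ follow \eqref{eq:ar} from a fixed observed $y_0$. The innovations are i.i.d.\ with density
\[
f(x)\propto\left(1+x^\top\Sigma^{-1}x/\nu\right)^{-(\nu+d)/2},
\]
where $\Sigma$ is positive definite and $0<\nu\le\infty$. The value $\nu=\infty$ means $\mathcal N(0,\Sigma)$, and then $1/\nu=0$. The parameter $\theta=(\varphi_0,\Phi)$ lies in a compact set $\Theta$ on which $\Phi$ has spectral radius less than one. The target is a simple eigenvalue $\lambda=\lambda(\Phi)$, real or complex, that is continuous on $\Theta$. For $d=1$ this is the stable case of the model in \cite{lkp}, and $\lambda=\Phi$.

Put $R_t=1$ if $y_t$ is observed and $R_t=0$ otherwise, with $R_0=1$. The data are $(R_t,R_ty_t)_{0\le t\le T}$. A mechanism is specified by the functions
\[
\pi_t=\Prob(R_t=0\mid y_0,\ldots,y_T,\,R_0,\ldots,R_{t-1}).
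\]
Fix $\rho\in(0,1)$. The class $\mathcal M_\rho$ consists of all mechanisms with $\pi_t\le\rho$ for every $t$. The \emph{causal} class $\mathcal C_\rho\subset\mathcal M_\rho$ consists of those for which $\pi_t$ does not depend on $y_{t+1},\ldots,y_T$. No smoothness, stationarity or finite memory is required of $\pi_t$.

We may realize any mechanism as $R_t=\ind\{U_t>\pi_t\}$, where the $U_t$ are i.i.d.\ uniform on $(0,1)$ and independent of the innovations. In particular, $U_t>\rho$ implies $R_t=1$. Under a causal mechanism, $R_t$ is measurable with respect to $\mathcal F_t=\sigma(\varepsilon_s,U_s:s\le t)$. We extend both i.i.d.\ sequences beyond $T$ when convenient.

We say that $\lambda$ has \emph{minimax rate} $r_T(\theta)$ over a class of mechanisms if the following two statements hold.
\begin{itemize}
\item[(U)] Some estimator satisfies $|\hat\lambda-\lambda|=O_P(r_T(\theta))$, uniformly over $\Theta$ and the class.
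\item[(L)] For every $\theta\in\Theta$ and $\alpha>0$ there is $a>0$ with this property. For all large $T$ there is a parameter $\theta+O(r_T(\theta))$ whose target differs from $\lambda$ by $a\,r_T(\theta)$, and there are two mechanisms in the class under which the two laws of the data are within total variation distance $\alpha$.
\end{itemize}
By (L), no estimator has error below $a\,r_T/2$ with probability above $(1+\alpha)/2$ in both models. The same definition applies to other targets. The quantities $d,\Sigma,\nu,\rho$ are fixed and may be used by the estimator.

Throughout, $O_P$, $o_P$ and ``with probability tending to one'' are uniform over $\Theta$ and the class in question. The letters $c,C$ denote positive constants that do not depend on $T$ or the mechanism. By compactness, $\|\Phi^j\|\le C\beta^j$ on a neighborhood of $\Theta$ for some $\beta<1$.

We will use one elementary fact repeatedly. If $X_j\ge0$ and $\Prob(X_j>u)\le Cu^{-\nu}$ for all $j$ and $u$, then $\sum_{j\ge0}q^jX_j$ obeys the same bound with another constant, for each $q\in(0,1)$. This follows from a union bound over the events $X_j>u(1-\sqrt q)q^{-j/2}$. The same argument applies to sub-Gaussian tails. In particular,
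\begin{equation}
\sup_t\Prob(|y_t|>u)\le
\begin{cases}Cu^{-\nu},&\nu<\infty,\\ Ce^{-cu^2},&\nu=\infty.\end{cases}\label{eq:tail}
\end{equation}

\section{Optional Stopping and Filling Schemes}\label{sec:tools}

Eigenfunctions of a transition operator give martingale estimating equations, as developed by Kessler and S{\o}rensen \cite{ks}. In our model, let $v\Phi=\lambda v$ with $\lambda\ne0$, and let $\mu=(I-\Phi)^{-1}\varphi_0$. Then $\lambda^{-k}v(y_k-\mu)$ is a martingale when $\nu>1$. Under a causal mechanism, the time $N$ of the next observation is a stopping time with $\Prob(N>k)\le\rho^k$. If $\rho<|\lambda|$, optional stopping gives
\[
\E\left[\lambda^{-N}v(y_N-\mu)\right]=v(y_0-\mu),
\]
whatever the mechanism is. The variance is finite if also $\rho<|\lambda|^2$ and $\nu>2$. The same balance between a loss probability and a squared growth rate determines the critical value for Kalman filtering with lost packets \cite{sin}.

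The converse question is which laws can be produced by stopping a given Markov chain. The filling scheme \cite{rost} approaches it by stopping, at each step, as much mass as a target law still requires. Our lower bound adapts this idea. Here the joint law of $(N,y_N)$ must be matched, and at least a fraction $1-\rho$ of the mass must stop at every step.

These ideas motivate the constructions below. The proofs do not rely on results from the cited papers.

\section{Estimators for the Student's $t$ AR Model}\label{sec:est}

Define $\gamma=\gamma(\lambda)$ by $|\lambda|=\rho^{1-\gamma}$, with $\gamma(0)=-\infty$. Thus $\gamma>0$ means $\rho<|\lambda|$, and $\gamma>1/2$ means $\rho<|\lambda|^2$. Put
\[
\rg(\lambda)=\begin{cases}T^{-\min\{\gamma,1/2\}},&\gamma>0,\\1,&\gamma\le0,\end{cases}
\qquad
\rt=\begin{cases}T^{-1/\nu},&\nu<\infty,\\1/\log T,&\nu=\infty.\end{cases}
\]
We construct one estimator for each rate.

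\subsection{Gap Estimator}

Let $0=t_0<\cdots<t_n\le T$ be the observation times, and let $N_i=t_{i+1}-t_i$. For $z\in\mathbb C\setminus\{0\}$, $b\in\mathbb C$ and a complex unit row vector $w$, define
\[
\psi_i(z,w,b)=z^{-N_i}wy_{t_{i+1}}-wy_{t_i}-b\sum_{k=1}^{N_i}z^{-k}.
\]
Partition $\mathbb R^d$ into half-open unit cubes $J$. Let $G(z,w,b)$ be the vector with coordinates
\[
G_J(z,w,b)=\sum_{i<n:\ y_{t_i}\in J}\psi_i(z,w,b).
\]
Given a compact search set $\mathcal D\subset\mathbb C$, the gap estimator is
\begin{equation}
(\hat z,\hat w,\hat b)\in\underset{z\in\mathcal D,\ |w|=1,\ b\in\mathbb C}{\arg\min}\ \|G(z,w,b)\|_2 .\label{eq:gap}
\end{equation}
For fixed $z$, the vector $G$ is linear in $(w,b)$. Hence \eqref{eq:gap} reduces to a smallest-eigenvalue problem and a search over one complex number.

To analyze it, introduce the affine function
\[
g(x)=w(\Phi-zI)x+w\varphi_0-b .
\]
Write $g'$ for its slope, and set $\|g\|=|g'|+|g(0)|$. Since $wy_t-zwy_{t-1}-b=w\varepsilon_t+g(y_{t-1})$, telescoping gives
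\[
\psi_i=\sum_{k=1}^{N_i}z^{-k}w\varepsilon_{t_i+k}+\sum_{k=1}^{N_i}z^{-k}g(y_{t_i+k-1}).
\]
Accordingly $G=G^{\mathrm{noise}}(z,w)+G^{\mathrm{sig}}(z,g)$.

For the rest of this subsection the mechanism lies in $\mathcal C_\rho$, and $r_0\in(\rho,\sqrt\rho)$ is fixed. The innovations may have \emph{any} law with mean zero, finite variance and a positive continuous density.

\begin{lem}\label{lem:noise}
Fix $\alpha\in(0,1)$, and let $K$ be the least integer with $T\rho^K\le\alpha$. There are random variables $M_k^*\ge0$ such that $\mathcal E(r)=\sum_{k=1}^Kr^{-k}M_k^*$ has two properties. With probability at least $1-\alpha$, we have $\|G^{\mathrm{noise}}(z,w)\|_2\le\mathcal E(|z|)$ for all $z,w$. Moreover, $\E\,\mathcal E(r)\le C_\alpha T\rg(r)$, uniformly for $r$ in compact subsets of $(\rho,1]\setminus\{\sqrt\rho\}$.
\end{lem}
\begin{IEEEproof}See Appendix \ref{app:noise}.\end{IEEEproof}

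The next lemma is the main step. It shows that no causal mechanism can create a false solution of the estimating equations.

\begin{lem}\label{lem:signal}
With probability tending to one, $\|G^{\mathrm{sig}}(z,g)\|_2\ge cT\|g\|$ simultaneously for all $r_0\le|z|\le1$ and all complex affine functions $g$.
\end{lem}
\begin{IEEEproof}See Appendix \ref{app:signal}.\end{IEEEproof}

\begin{prop}\label{prop:gap}
Assume $|\lambda|\ge r_0$ and $|\lambda|^2\ne\rho$ on $\Theta$. The set $\mathcal D$ may depend on the data. Suppose that, with probability tending to one, it contains $\lambda$, lies in $\{r_0\le|z|\le1\}$, and has distance at least $c$ from the other eigenvalues. Then $|\hat z-\lambda|$, $|\hat b-\hat w\varphi_0|$ and the distance from $\hat w$ to the left eigenspace of $\lambda$ are all $O_P(\rg(\lambda))$.
\end{prop}
\begin{IEEEproof}
Work on the events of the two lemmas. The objective is then coercive in $b$, so a minimizer exists. Let $\hat g$ be its affine function. At $(\lambda,v,v\varphi_0)$, with $v$ a unit left eigenvector, we have $g=0$. Comparing the two points gives
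\begin{equation}
cT\|\hat g\|\le\mathcal E(|\lambda|)+\mathcal E(|\hat z|).\label{eq:basic}
\end{equation}
Let $\Pi$ be the spectral projector of $\lambda$. On the complementary invariant subspace, $\Phi-\hat zI$ has a uniformly bounded inverse, so $|\hat w(I-\Pi)|\le C|\hat g'|$. Also $(\lambda-\hat z)\hat w\Pi=\hat g'\Pi$. Since $|\hat w|=1$, these imply $|\hat z-\lambda|\le C\|\hat g\|$.

Bounding the right side of \eqref{eq:basic} by $2\mathcal E(r_0)$ gives $|\hat z-\lambda|=O_P(T^{-\gamma(r_0)})$. As $K=O(\log T)$, we get $\mathcal E(|\hat z|)\le2\mathcal E(|\lambda|)$ outside a further event of vanishing probability. A second use of \eqref{eq:basic}, with Markov's inequality, gives $\|\hat g\|=O_P(\rg(\lambda))$, because $\alpha$ was arbitrary. All three claims follow.
\end{IEEEproof}

\subsection{Tail Estimator}

Call $(y_s,y_{s+1})$, $1\le s<T$, an observed pair if $R_s=R_{s+1}=1$. The second estimator uses only extreme pairs, in the spirit of the ratio estimators of \cite{dm}.

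For $\nu<\infty$, choose $d$ observed pairs that maximize $|\det X|$, where $X=[y_{s_1},\ldots,y_{s_d}]$. Set
\[
\hat\Phi=[y_{s_1+1},\ldots,y_{s_d+1}]\,X^{-1}.
\]
The analysis needs only the following condition, which the Student's $t$ law satisfies.
\begin{itemize}
\item[(T)] $\Prob(|\varepsilon_1|>u)\le Cu^{-\nu}$, and there is a basis $e_1,\ldots,e_d$ such that $\liminf_{u\to\infty}u^\nu\Prob(|\varepsilon_1/u-e_l|<\delta)>0$ for all $l$ and $\delta>0$.
\end{itemize}

For $\nu=\infty$, let $L=a\sqrt{\log T}$, where $a>0$ and $a^2\|\Sigma^{-1}\|<1/2$. Let $e_1,\ldots,e_d$ be the standard basis and $e_0=0$. For $0\le l\le d$, take the first $\lceil\sqrt T\rceil$ observed pairs with $|y_s-Le_l|\le1/L$, and let $Y_l$ be the coordinatewise maximum of their second members. Set $\hat\Phi e_l=(Y_l-Y_0)/L$ for $l\ge1$. In either case, put $\hat\Phi=0$ if the construction is impossible.

\begin{prop}\label{prop:tail}
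Under (T), or for Gaussian innovations, $\|\hat\Phi-\Phi\|=O_P(\rt)$ over the whole class $\mathcal M_\rho$.
\end{prop}
\begin{IEEEproof}See Appendix \ref{app:tail}.\end{IEEEproof}

\subsection{The Scalar Case}

For $d=1$ we can fix $w=1$ and search over the whole annulus $r_0\le|z|\le1$. Then $(\hat z,\hat b)$ estimates $(\lambda,\varphi_0)$, using neither $\Sigma$ nor $\nu$. For $\nu<\infty$, the tail estimator is simply $y_{s+1}/y_s$ at the observed pair with the largest $|y_s|$.

\subsection{Generalization to AR($p$) and to Missing Entries}

Consider the stable model $y_t=\varphi_0+\sum_{i=1}^p\Phi_iy_{t-i}+\varepsilon_t$, with the innovations of Section \ref{sec:form}, $p$ observed initial values, and companion matrix $\Xi$. Entries may be lost individually, and $R_t=0$ now means that some entry of $y_t$ is lost. Put $\rho_p=1-(1-\rho)^p$.

\begin{cor}\label{cor:arp}
The coefficients $\Phi_1,\ldots,\Phi_p$ can be estimated with the following errors, uniformly over a small neighborhood of the parameter.
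\begin{enumerate}
\item $O_P(\rt)$ over $\mathcal M_\rho$.
\item $O_P(T^{-1/2})$ over $\mathcal C_\rho$, if $\nu>2$ and all eigenvalues of $\Xi^p$ are simple with modulus above $\sqrt{\rho_p}$. For $d=1$, one such eigenvalue suffices.
\end{enumerate}
\end{cor}
\begin{IEEEproof}
The blocks $(y_{jp},\ldots,y_{jp-p+1})$ follow \eqref{eq:ar} with matrix $\Xi^p$. Their innovation is an invertible linear image of $p$ independent innovations. It has a positive continuous density, satisfies (T) if $\nu<\infty$, and is Gaussian if $\nu=\infty$. Discarding incomplete blocks gives a mechanism in $\mathcal M_{\rho_p}$, which is causal if the original one is. The last block row of $\Xi^p$ is $(\Phi_1,\ldots,\Phi_p)$, so Proposition \ref{prop:tail} proves 1).

Proposition \ref{prop:gap} estimates each eigenvalue in 2), and its left eigenspace, at the rate $T^{-1/2}$. Together they determine $\Xi^p$ smoothly. For $d=1$, a simple nonzero eigenvalue $\lambda^p$ of $\Xi^p$ locally determines the eigenvalue $\lambda$ of $\Xi$, and the two have the same left eigenvector $v$. The equation $v\Xi=\lambda v$ reads $v_1\Phi_i=\lambda v_i-v_{i+1}$, with $v_{p+1}=0$. It forces $v_1\ne0$ and gives every $\Phi_i$ as a smooth function of $(\lambda,v)$.
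\end{IEEEproof}

\section{Minimax Rates}\label{sec:minimax}

We now show that these estimators cannot be improved. Fix $\theta$. Let $B=\Pi$ if $\lambda$ is real and $B=\Pi+\overline\Pi$ otherwise, where $\Pi$ is the spectral projector of $\lambda$. Then $B$ is real and $\|\Phi^jB\|\le C|\lambda|^j$, with $0^0=1$.

The \emph{slope perturbation} $\theta_h=(\varphi_0,\Phi+hB)$ moves $\lambda$ to $\lambda+h$. For $d=1$, the \emph{intercept perturbation} is $\theta_h=(\varphi_0+h,\Phi)$. Let $\TV$ be the total variation distance between the laws of the data under $\theta$ and $\theta_h$. Write $\chi(h)=h^\nu$ for $\nu<\infty$, and $\chi(h)=e^{-c/h}$ for $\nu=\infty$.

\begin{lem}\label{lem:lower}
The following hold for all sufficiently small $h>0$. The perturbation is that of the slope unless stated otherwise.
\begin{itemize}
\item[(a)] With no missing data, $\TV^2$ is at most $CTh^\nu$ if $\nu<2$, $CTh^2\log(1/h)$ if $\nu=2$, and $CTh^2$ if $\nu>2$. The last bound also holds for the intercept perturbation.
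\item[(b)] If $\nu>2$ and $\gamma<1/\nu$, two mechanisms in $\mathcal C_\rho$ give $\TV\le CT\chi(h)$.
\item[(c)] If $1/\nu<\gamma<1/2$ and $h=aT^{-\gamma}$ with $0<a\le1$, two mechanisms in $\mathcal C_\rho$ give $\TV\le Ca$. For the intercept perturbation, $0<\gamma<1/2$ suffices.
\item[(d)] If $\nu<\infty$ and $\gamma<0$, two mechanisms in $\mathcal C_\rho$ give $\TV=0$ for the intercept perturbation, for every $T$.
\item[(e)] For any $\nu$ and $\gamma$, two mechanisms in $\mathcal M_\rho$ give $\TV\le CT\chi(h)$.
\end{itemize}
In each case, the pattern of missing values under $\theta_h$ is independent of the series.
\end{lem}
\begin{IEEEproof}See Appendix \ref{app:lower}.\end{IEEEproof}

Our main result follows. It is the precise form of \eqref{eq:phases}.

\begin{thm}\label{thm:main}
Suppose that the numbers $1/\nu$, $\gamma(\lambda)$ and $1/2$ are distinct at every point of $\Theta$. Then the minimax rate of $\lambda$ over $\mathcal C_\rho$ is
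\[
r_T=\min\{\rg(\lambda),\ \rt\}.
\]
\end{thm}
\begin{IEEEproof}
For (U), let $\tilde\Phi$ be a matrix occurring in $\Theta$ that is nearest to the tail estimator, and put $\tilde\lambda=\lambda(\tilde\Phi)$. Simple eigenvalues are locally Lipschitz. Proposition \ref{prop:tail} and compactness therefore give $|\tilde\lambda-\lambda|=O_P(\rt)$.

The part of $\Theta$ where $\min\{\gamma,1/2\}>1/\nu$ and the rest of $\Theta$ are disjoint compact sets. With probability tending to one, $\tilde\lambda$ identifies the correct part. In the first part, output $\hat z$ from \eqref{eq:gap}, with $\mathcal D$ a disc of sufficiently small fixed radius around $\tilde\lambda$. Proposition \ref{prop:gap} applies, with $r_0$ close enough to $\rho$. In the second part, output $\tilde\lambda$.

For (L), take $h=a\,r_T$ with $a$ small. Apply Lemma \ref{lem:lower}(a) if $\nu<2$ or $\gamma>1/2$. Otherwise $\nu>2$ and $\gamma<1/2$, and part (b) or part (c) applies.
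\end{IEEEproof}

Since $\mathcal C_\rho$ increases with $\rho$ and the exponent is continuous in $\rho$, the exponent in the abstract is also correct when $\gamma\in\{1/\nu,1/2\}$. For $\nu=2$, Proposition \ref{prop:tail} and Lemma \ref{lem:lower}(a) place the rate between $(T\log T)^{-1/2}$ and $T^{-1/2}$. We do not determine the subpolynomial factors on these boundaries.

Heavy tails help with the slope, but they do not help with the intercept.

\begin{thm}\label{thm:int}
Let $d=1$ and $2<\nu<\infty$. If $|\lambda|>\rho$ and $|\lambda|^2\ne\rho$ on $\Theta$, the minimax rate of $\varphi_0$ over $\mathcal C_\rho$ is $\rg(\lambda)$. If $|\lambda|<\rho$, then $\varphi_0$ is not identifiable, even when $\lambda,\Sigma,\nu$ are known: two different intercepts, with suitable causal mechanisms, give the same law of the data for all $T$.
\end{thm}
\begin{IEEEproof}
Use Proposition \ref{prop:gap} with $w=1$, and parts (a), (c) and (d) of Lemma \ref{lem:lower} with the intercept perturbation.
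\end{IEEEproof}

Finally, causality cannot be dropped from Theorem \ref{thm:main}, however small $\rho$ is.

\begin{thm}\label{thm:anti}
For every $\rho\in(0,1)$ and $\nu\in(0,\infty]$, the minimax rate of $\lambda$ over $\mathcal M_\rho$ is $\rt$.
\end{thm}
\begin{IEEEproof}
The estimator $\tilde\lambda$ gives (U). Lemma \ref{lem:lower}(e) with $h=a\,\rt$ gives (L).
\end{IEEEproof}

\section{Example}\label{sec:ex}

The simulations in \cite{lkp} use $\lambda=0.5$ and $\nu=2.5$, with $10\%$ to $40\%$ of the samples deleted at random. Table \ref{tab} evaluates Theorem \ref{thm:main} when these percentages are only bounds on an unknown causal mechanism, and adds the case $\rho=0.6$. All three phases occur between $10\%$ and $40\%$. The parametric rate is lost once $\rho$ exceeds $0.25$. For $\nu=2.5$, the intercept ceases to be identifiable once $\rho$ exceeds $0.5$.

\begin{table}[h]
\caption{Minimax rates for $\lambda=0.5$, with rounded exponents.}\label{tab}
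\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|c|c|c|c|c|c|}
\hline
$\rho$&$0.1$&$0.2$&$0.3$&$0.4$&$0.6$\\\hline\hline
Student's $t$, $\nu=2.5$&$T^{-0.5}$&$T^{-0.5}$&$T^{-0.424}$&$T^{-0.4}$&$T^{-0.4}$\\\hline
Gaussian&$T^{-0.5}$&$T^{-0.5}$&$T^{-0.424}$&$T^{-0.244}$&$1/\log T$\\\hline
\end{tabular}
\end{table}

\section{Conclusions}\label{sec:con}

We have found how accurately a stable first-order autoregression can be learned when nothing is known about the missing-data mechanism beyond a bound on the loss probability. Under causal mechanisms, each simple eigenvalue has its own rate, set by its modulus, the loss bound and the tail index. Under anticipating mechanisms, only the tail index matters. For higher orders and individually missing entries, Corollary \ref{cor:arp} gives sufficient conditions, and the sharp thresholds remain open. We have not studied optimal constants or the estimation of $\Sigma$ and $\nu$.

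\appendices

\section{Proofs of Lemmas \ref{lem:noise} and \ref{lem:signal}}

For $s\ge0$ and $k\ge1$, let $A_{s,k}=\{R_s=1,\ R_{s+1}=\cdots=R_{s+k-1}=0\}$. By causality, $A_{s,k}\in\mathcal F_{s+k-1}$. This event forces $U_{s+1},\ldots,U_{s+k-1}\le\rho$, so its probability is at most $\rho^{k-1}$. It occurs with $s+k\le t_n$ exactly when $s=t_i$ and $N_i\ge k$ for some $i<n$.

\subsection{Proof of Lemma \ref{lem:noise}}\label{app:noise}

For each $k$, the process
\[
M_k(t)=\Bigl(\sum_{0\le s\le t-k}\ind\{A_{s,k},\ y_s\in J\}\,\varepsilon_{s+k}\Bigr)_J
\]
is a martingale in the Hilbert space of square-summable $\mathbb R^d$-valued families. It satisfies $\E\|M_k(T)\|^2\le CT\rho^{k}$. Put $M_k^*=\max_{t\le T}\|M_k(t)\|$. Doob's inequality gives $\E M_k^*\le C\sqrt T\rho^{k/2}$.

We have $G^{\mathrm{noise}}(z,w)=\sum_kz^{-k}wM_k(t_n)$. With probability at least $1-T\rho^K$, no $N_i$ exceeds $K$, and then the terms with $k>K$ vanish. This proves the first property. Next,
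\[
\E\,\mathcal E(r)\le C\sqrt T\sum_{k=1}^K(\sqrt\rho/r)^k .
\]
For $r>\sqrt\rho$ this is $O(\sqrt T)$. For $r<\sqrt\rho$ it is $O(\sqrt T\rho^{K/2}r^{-K})=O(T^{1-\gamma(r)})$, since $\rho^K\asymp1/T$. \hfill\IEEEQED

\subsection{Proof of Lemma \ref{lem:signal}}\label{app:signal}

Let $F(x)=\varphi_0+\Phi x$, write $F^k$ for its iterates, and put $\kappa=\rho/r_0<1$. Fix a cube $J$. Let $\mathcal I_k=\{i<n:y_{t_i}\in J,\ N_i\ge k\}$ and $n_k=|\mathcal I_k|$.

\emph{Step 1: counting estimates.} We claim that
\begin{align}
&\Prob(n_1\ge c_JT)\to1\quad\text{for some }c_J>0,\label{eq:c1}\\
&\sum_{k\ge1}r_0^{-k}(n_{k+1}-\rho n_k)_+=o_P(T),\label{eq:c2}\\
&\sup_{x\in J}\sum_{k\ge1}r_0^{-k}\sum_{i\in\mathcal I_k}\bigl|y_{t_i+k-1}-F^{k-1}(x)\bigr|\le C_1n_1+o_P(T),\label{eq:c3}
\end{align}
where $C_1$ does not depend on $J$.

We have $\sum_{s\le T}|y_s|\le CT+C\sum_{s\le T}|\varepsilon_s|$. So, with probability tending to one, $|y_{s-1}|\le C$ for at least half of the times $s\le T$. At such times, $\Prob(y_s\in J,\ U_s>\rho\mid\mathcal F_{s-1})$ is bounded below. The number of these events differs from the sum of their conditional probabilities by a martingale of variance at most $T$. It is also at most $n_1+1$. This proves \eqref{eq:c1}.

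For \eqref{eq:c2}, note that
\[
n_{k+1}\le\sum_{s\le T-k}\ind\{A_{s,k},\ y_s\in J\}\,\ind\{U_{s+k}\le\rho\}.
\]
The first indicators sum to at most $n_k+1$. The right side is therefore at most $\rho(n_k+1)$ plus a martingale of variance at most $T$. Hence $\E(n_{k+1}-\rho n_k)_+\le\min\{1+\sqrt T,\ T\rho^k\}$. Multiply by $r_0^{-k}/T$, sum over $k$, and apply dominated convergence.

For \eqref{eq:c3}, define
\[
\xi_{s,k}=\ind\{U_{s+1},\ldots,U_{s+k-1}\le\rho\}\Bigl(1+\sum_{l=1}^{k-1}\beta^{k-1-l}|\varepsilon_{s+l}|\Bigr).
\]
For $i\in\mathcal I_k$ and $x\in J$, we have $|y_{t_i+k-1}-F^{k-1}(x)|\le C\xi_{t_i,k}$. The variable $\xi_{s,k}$ is independent of $\mathcal F_s$, has mean at most $C\rho^k$, and has bounded variance. Put
\[
\Lambda_k=\sum_{s<T}\ind\{R_s=1,\ y_s\in J\}(\xi_{s,k}-\E\xi_{s,k}).
\]
Terms at distance at least $k$ are uncorrelated, so $\E|\Lambda_k|\le C\min\{\sqrt{kT},\ T\rho^k\}$. The left side of \eqref{eq:c3} is at most $C(n_1+1)\sum_k\kappa^k+C\sum_kr_0^{-k}|\Lambda_k|$. The last sum is $o_P(T)$, again by dominated convergence.

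\emph{Step 2: an invariant set.} Let $\mu$ be the fixed point of $F$. For a constant $M$, put
\[
\mathcal K=\Bigl\{x:\ \sup_{k\ge0}|\Phi^k(x-\mu)|\le M\Bigr\},\qquad\|g\|_{\mathcal K}=\max_{\mathcal K}|g|.
\]
The set $\mathcal K$ is compact, satisfies $F(\mathcal K)\subset\mathcal K$, and contains the ball of radius $cM$ around $\mu$. Thus $|g'|\le C_2\|g\|_{\mathcal K}/M$, with $C_2$ independent of $M$. Fix $M$ so large that $C_1C_2/M\le(1-\kappa)/4$. Then also $\|g\|_{\mathcal K}\ge c\|g\|$. Only finitely many cubes meet $\mathcal K$ as $\theta$ ranges over $\Theta$, so \eqref{eq:c1}--\eqref{eq:c3} hold for all of them at once.

\emph{Step 3: a maximum principle.} Given $z$ and $g$, let $\zeta=\rho/z$, so that $|\zeta|\le\kappa$. Define $\tilde g=\sum_{k\ge0}\zeta^kg\circ F^k$. Then $g=\tilde g-\zeta\,\tilde g\circ F$, and hence $\|\tilde g\|_{\mathcal K}\ge\|g\|_{\mathcal K}/2$.

Let $x$ maximize $|\tilde g|$ on $\mathcal K$, let $J$ be the cube containing $x$, and put $a_k=n_{k+1}/\rho^k$. We sum by parts, as in the proof of the Enestr\"om--Kakeya theorem:
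\begin{equation}
z\sum_{k\ge1}z^{-k}n_k\,g(F^{k-1}(x))=\sum_{k\ge0}a_k\zeta^kg(F^k(x))
=a_0\tilde g(x)-\sum_{k\ge1}(a_{k-1}-a_k)\zeta^k\tilde g(F^k(x)).\label{eq:abel}
\end{equation}
Because all $a_k\ge0$, we have $\sum_{k\ge1}\kappa^k(a_{k-1}-a_k)\le\kappa a_0$. Consequently,
\[
\sum_{k\ge1}\kappa^k|a_{k-1}-a_k|\le\kappa n_1+2\sum_{k\ge1}r_0^{-k}(n_{k+1}-\rho n_k)_+=\kappa n_1+o_P(T).
\]
Every $F^k(x)$ lies in $\mathcal K$. So \eqref{eq:abel} has modulus at least $((1-\kappa)n_1-o_P(T))\|\tilde g\|_{\mathcal K}$. Dividing by $z$ does not decrease the modulus.

By \eqref{eq:c3}, $G_J^{\mathrm{sig}}(z,g)$ differs from $\sum_kz^{-k}n_kg(F^{k-1}(x))$ by at most $|g'|(C_1n_1+o_P(T))$. The choice of $M$ now gives
\[
|G_J^{\mathrm{sig}}(z,g)|\ge\Bigl(\frac{1-\kappa}{4}\,n_1-o_P(T)\Bigr)\|g\|_{\mathcal K}.
\]
The remainder does not depend on $z$ or $g$, and \eqref{eq:c1} completes the proof. \hfill\IEEEQED

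\section{Proof of Proposition \ref{prop:tail}}\label{app:tail}

The only property of the mechanism used here is that $U_s>\rho$ implies $R_s=1$.

\subsection{Heavy-Tailed Innovations}

Fix $\alpha>0$ and put $u=T^{1/\nu}$. Condition (T) implies \eqref{eq:tail}. Hence $\max_{s\le T}|y_s|\le Cu$ with probability at least $1-\alpha$, for a suitable $C$.

Choose $\delta<\min_l|e_l|/2$ so that any $d$ vectors within $2\delta$ of $e_1,\ldots,e_d$ have determinant bounded away from zero. For $a>0$ and each $l$, count the even times $2\le s<T$ with
\[
|\varepsilon_s/(au)-e_l|<\delta,\qquad U_s>\rho,\qquad U_{s+1}>\rho .
\]
This count is binomial, with mean at least $ca^{-\nu}$ for large $T$. For small $a$, all $d$ counts are positive with probability at least $1-\alpha$. By independence and \eqref{eq:tail}, the probability that some $s$ satisfies both the first condition and $|\varphi_0+\Phi y_{s-1}|>\delta au$ is $O(1/T)$. Outside this event, the times counted are observed pairs with $|y_s/(au)-e_l|<2\delta$.

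On the intersection of these events, the maximizing matrix has $|\det X|\ge cu^d$ and $\|X\|\le Cu$. Its smallest singular value is then at least $c_1u$ for some $c_1>0$. In particular, each of its columns has norm at least $c_1u$. Moreover,
\[
\Prob\bigl(\exists s<T:\ |y_s|\ge c_1u,\ |\varepsilon_{s+1}|>M\bigr)\le Cc_1^{-\nu}\,\Prob(|\varepsilon_1|>M)\le\alpha
\]
for large $M$. Since $\hat\Phi-\Phi=[\varphi_0+\varepsilon_{s_1+1},\ldots,\varphi_0+\varepsilon_{s_d+1}]X^{-1}$, we obtain $\|\hat\Phi-\Phi\|\le C_\alpha/u$ with probability at least $1-3\alpha-o(1)$.

\subsection{Gaussian Innovations}

Fix $l$, and put $m=\lceil\sqrt T\rceil$. Let $1\le\sigma_1<\sigma_2<\cdots$ be the times at which the complete, infinitely extended series visits the ball $|y-Le_l|\le1/L$. If $|y_{s-1}|\le C$, the conditional probability of a visit at time $s$ is at least $T^{-1/4}$ for large $T$, by the choice of $L$. The argument for \eqref{eq:c1} then gives at least $cT^{3/4}$ visits before time $T$, with probability tending to one.

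The $\sigma_j$ are stopping times for the innovations. So the $\varepsilon_{\sigma_j+1}$ are i.i.d.\ $\mathcal N(0,\Sigma)$ and independent of $(U_t)$. Call an odd index $j$ good if $U_{\sigma_j},U_{\sigma_j+1}>\rho$. Given the series, these events are independent with probability $(1-\rho)^2$. With probability tending to one, the $m$ selected pairs therefore have indices $j\le Cm$, and they include all good $j\le m$, of which there are at least $cm$.

In coordinate $i$, the largest selected innovation thus lies between two maxima of i.i.d.\ $\mathcal N(0,\Sigma_{ii})$ variables, each over a number of terms of order $m$. By the Gumbel limit for Gaussian maxima, both are $\sqrt{\Sigma_{ii}}\,b_m+O_P(1/L)$, where $b_m$ is the upper $1/m$ quantile of $\mathcal N(0,1)$. Hence
\[
Y_l=\varphi_0+L\Phi e_l+b_m\bigl(\sqrt{\Sigma_{ii}}\bigr)_{i\le d}+O_P(1/L).
\]
Subtracting $Y_0$ and dividing by $L$ gives an error of $O_P(L^{-2})$. \hfill\IEEEQED

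\section{Proof of Lemma \ref{lem:lower}}\label{app:lower}

For $\nu<\infty$, the gradient and Hessian of $\log f$ are bounded. We use this throughout.

\subsection{Proof of (a)}

Let $k(u)=\E\log\{f(\varepsilon_1)/f(\varepsilon_1+u)\}$. Taylor's formula gives $k(u)\le C|u|^2$ for every $\nu$. For $\nu<\infty$, the inequality $1+|x+u|^2\le2(1+|x|^2)(1+|u|^2)$ also gives $k(u)\le C+C\log(1+|u|^2)$. Together these yield $k(u)\le C\log(1+|u|^2)$.

The Kullback--Leibler divergence between the complete series is $\sum_{t<T}\E\,k(hBy_t)$ for the slope, and $Tk(h)$ for the intercept. For $\nu>2$, both are at most $CTh^2$. For $\nu\le2$, \eqref{eq:tail} gives
\[
\E\log(1+h^2|By_t|^2)\le C\int_0^\infty\min\{1,(h/u)^\nu\}\frac{u\,du}{1+u^2}.
\]
This is $O(h^\nu)$ for $\nu<2$, and $O(h^2\log(1/h))$ for $\nu=2$. Pinsker's inequality finishes the proof.

\subsection{Proof of (b)--(d)}

We first prove two intermediate lemmas. Choose numbers $\eta_k\in(0,1/2]$, and set
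\[
s_0=1,\qquad s_k=\rho(1-\eta_k)s_{k-1}.
\]
Let $P$ and $Q$ be Markov kernels with densities. Observe the $P$-chain after i.i.d.\ gaps $N$ that are independent of the chain and satisfy $\Prob(N>k)=s_k$. This mechanism lies in $\mathcal C_\rho$. For a starting point $x$, identify measures with their densities and define
\begin{gather*}
p_k=\delta_xP^k,\qquad D_k=\sum_{j=1}^ks_{j-1}\,\delta_xP^{j-1}(Q-P)Q^{k-j},\\
\Delta(x)=\sum_{k\ge1}\int\bigl(|D_k|-\eta_ks_kp_k\bigr)_+ .
\end{gather*}

\begin{lem}\label{lem:imitate}
There is a mechanism in $\mathcal C_\rho$ for the $Q$-chain such that the two laws of the data satisfy $\TV\le\sum_{t<T}\E_P\Delta(y_t)$.
\end{lem}
\begin{IEEEproof}
Suppose that $x$ has just been observed. For the $P$-chain, the density of the next observed value on the event $N=k$ is $o_k=(s_{k-1}-s_k)p_k$. If the $Q$-chain reproduced this exactly, its arriving mass $a_k^*$ and hidden mass $u_k^*$ would satisfy
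\[
u_0^*=\delta_x,\qquad a_k^*=u_{k-1}^*Q,\qquad u_k^*=a_k^*-o_k .
\]
Take this as the definition of two sequences of signed densities. By induction,
\[
a_k^*=s_{k-1}p_k+D_k,\qquad u_k^*=s_kp_k+D_k .
\]

A valid mechanism must hide a fraction between $0$ and $\rho$ of the arriving mass. We enforce this pointwise with the map
\[
H_k(a)=\max\{0,\min\{a-o_k,\ \rho a\}\}.
\]
Put $u_0=\delta_x$, $a_k=u_{k-1}Q$ and $u_k=H_k(a_k)$, so that $0\le u_k\le\rho a_k$. If the last observation was $x$ and occurred $k$ steps ago, hide the current value $y$ with probability $u_k(y)/a_k(y)$, where $0/0=0$. This rule belongs to $\mathcal C_\rho$. Under it, the next observed value has density $\tilde o_k=a_k-H_k(a_k)$ on the event $N=k$.

Let $\ell_k=\|H_k(a_k^*)-u_k^*\|_1$. Where $u_k^*<0$, the integrand is $-u_k^*\le|D_k|-s_kp_k$. Elsewhere it is
\[
(u_k^*-\rho a_k^*)_+=\bigl((1-\rho)D_k-\rho\eta_ks_{k-1}p_k\bigr)_+ .
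\]
Both are at most $(|D_k|-\eta_ks_kp_k)_+$. Hence $\sum_k\ell_k\le\Delta(x)$.

Both $H_k$ and $a\mapsto a-H_k(a)$ are nondecreasing on $\mathbb R$. Their absolute increments between $a$ and $a^*$ therefore add up to $|a-a^*|$. As $Q$ contracts the $L^1$ norm,
\[
\|u_k-u_k^*\|_1+\|\tilde o_k-o_k\|_1\le\|a_k-a_k^*\|_1+2\ell_k\le\|u_{k-1}-u_{k-1}^*\|_1+2\ell_k .
\]
Summing gives $\frac12\sum_k\|\tilde o_k-o_k\|_1\le\Delta(x)$. So the next gap and value of the two chains can be coupled to agree, except with probability $\Delta(x)$. Repeat this coupling at each observation time $t<T$ until the first failure. The probability of a failure is at most $\E_P\sum_{t<T}R_t\Delta(y_t)$.
\end{IEEEproof}

Now let $Q$ be the kernel of $\theta$ and $P$ the kernel of $\theta_h$. Let $(y_t)$ be the $P$-chain. Put $V_t=|y_t|$ for the slope perturbation and $V_t=1$ for the intercept perturbation. With a sufficiently large constant $C_0$, define
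\begin{equation}
W_{t,k}=C_0h\sum_{j=1}^k\frac{s_{j-1}}{s_k}|\lambda|^{k-j}V_{t+j-1}.\label{eq:W}
\end{equation}

\begin{lem}\label{lem:defect}
There is a random variable $Z\ge1$, independent of the chain and with law depending only on $f$, such that
\begin{equation}
\E_P\Delta(y_t)\le C\sum_{k\ge1}s_k\,\E\bigl[W_{t,k}\ind\{W_{t,k}Z>c\eta_k\}\bigr].\label{eq:defect}
\end{equation}
Here $Z=1$ if $\nu<\infty$, and $Z$ is sub-Gaussian if $\nu=\infty$.
\end{lem}
\begin{IEEEproof}
Condition on $y_t=x$, fix $k$, and write $W=W_{t,k}$. For $0\le j\le k$, run $j$ steps of $P$ and then $k-j$ steps of $Q$, always with the innovations $\varepsilon_{t+1},\ldots,\varepsilon_{t+k}$. The result is $m_j+\varepsilon_{t+k}$, where $m_j$ does not involve $\varepsilon_{t+k}$. Thus
\[
p_k(y)=\E f(y-m_k),\qquad D_k(y)=\E\sum_{j=1}^ks_{j-1}\bigl[f(y-m_{j-1})-f(y-m_j)\bigr].
\]
The difference $m_j-m_{j-1}$ equals $h\Phi^{k-j}By_{t+j-1}$ for the slope, and $h\lambda^{k-j}$ for the intercept. So $\sum_j(s_{j-1}/s_k)|m_j-m_{j-1}|\le W$. As $s_{j-1}\ge s_k$, also $|m_k-m_j|\le W$ for every $j$.

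By Jensen's inequality and the substitution $v=y-m_k$, the $k$-th term of $\Delta(x)$ is at most $s_k\E\int(\Gamma-\eta_kf)_+$, where
\[
\Gamma(v)=\sum_{j=1}^k\frac{s_{j-1}}{s_k}\bigl|f(v+m_k-m_{j-1})-f(v+m_k-m_j)\bigr| .
\]
Integrating $\nabla f$ along segments gives
\[
\int\Gamma\le W\|\nabla f\|_1,\qquad\Gamma(v)\le W\sup_{|u|\le W}|\nabla f(v+u)| .
\]

Let $\nu<\infty$. If $W\le1$, the second bound is at most $CWf(v)$. The integral of $(\Gamma-\eta_kf)_+$ therefore vanishes when $W\le c\eta_k$, and it is at most $CW$ in all cases.

Let $\nu=\infty$, and take $c\le1$ small. If $W(1+|v|)\le c\eta_k$, then $\Gamma(v)\le CW(1+|v|)f(v)\le\eta_kf(v)$. Put $f^*(v)=\sup_{|u|\le1}|\nabla f(v+u)|$, which has Gaussian tails. For $W\le1$,
\[
\int(\Gamma-\eta_kf)_+\le W\int f^*(v)\ind\{W(1+|v|)>c\eta_k\}\,dv .
\]
Take $Z=1+|v|$, with $v$ drawn from the density proportional to $f^*$. For $W>1$, the indicator in \eqref{eq:defect} equals one, and the bound $\int\Gamma\le CW$ suffices.
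\end{IEEEproof}

It remains to choose the $\eta_k$. All bounds below are uniform in $t$.

\emph{Parts (b) and (d).} In (b) we have $|\lambda|<\rho^{1-1/\nu}$. Choose $\rho_0\in[\rho/2,\rho)$ with $|\lambda|<\rho_0^{1-1/\nu}$. In (d), choose it with $|\lambda|<\rho_0$. Set $\eta_k=1-\rho_0/\rho$ and $q=|\lambda|/\rho_0$. Then $s_k=\rho_0^k$ and
\[
W_{t,k}\le Ch\sum_{j=1}^kq^{k-j}V_{t+j-1}.
\]

In (b) with $\nu<\infty$, we have $\rho_0q^\nu<1$. Pick $q_1>\max\{q,1\}$ with $\rho_0q_1^\nu<1$. Then $W_{t,k}\le Chq_1^k\sum_jq_1^{-j}V_{t+j-1}$, so $\Prob(W_{t,k}>u)\le C(hq_1^k/u)^\nu$. Integrating this tail bounds \eqref{eq:defect} by $Ch^\nu\sum_k(\rho_0q_1^\nu)^k\le Ch^\nu$.

In (b) with $\nu=\infty$, we have $q<1$, so the variables $W_{t,k}/h$ are uniformly sub-Gaussian. The event in \eqref{eq:defect} requires $W_{t,k}>\sqrt h$ or $Z>c/\sqrt h$, and has probability at most $Ce^{-c/h}$. By the Cauchy--Schwarz inequality, \eqref{eq:defect} is at most $Ce^{-c/h}$ with a smaller $c$.

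In (d), we have $q<1$, $V_t=1$ and $Z=1$. Thus $W_{t,k}\le Ch$, and \eqref{eq:defect} vanishes for small $h$. Lemma \ref{lem:imitate} now proves (b) and (d).

\emph{Part (c).} Choose $m>1/\gamma$ with $\sup_t\E V_t^m\le C$. For the slope, any $m\in(1/\gamma,\nu)$ will do. Since $\gamma m>1$, there is $\omega>1$ with $\omega^{m-1}<\rho^{1-\gamma m}$. Put
\[
K=\Bigl\lceil\frac{\log T}{\log(1/\rho)}\Bigr\rceil,\qquad\eta_k=\tfrac12\min\{1,\omega^{k-K}\}.
\]
Then $s_k\le\rho^k$ for all $k$. Since $\sum_{k\le K}\eta_k\le C$, we also have $s_k\ge c\rho^k$ for $k\le K$. As $\rho<|\lambda|$, Minkowski's inequality in \eqref{eq:W} gives
\[
\|s_kW_{t,k}\|_{L^m}\le Ch\sum_{j=1}^k\rho^{j-1}|\lambda|^{k-j}\le Ch|\lambda|^k .
\]

The terms of \eqref{eq:defect} with $k>K$ therefore sum to at most $Ch|\lambda|^K\le Ca/T$. For $k\le K$, bound the indicator by $(W_{t,k}Z/(c\eta_k))^{m-1}$. The $k$-th term is then at most
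\[
C(s_k\eta_k)^{1-m}h^m|\lambda|^{km}\le Ch^m\rho^{k(1-\gamma m)}\omega^{(K-k)(m-1)} .
\]
By the choice of $\omega$, these bounds increase geometrically in $k$. Their sum is at most $Ch^m\rho^{K(1-\gamma m)}\le Ca^m/T$. Lemma \ref{lem:imitate} gives $\TV\le Ca$.

\subsection{Proof of (e)}

Let $y$ and $y'$ follow $\theta$ and $\theta_h$, with the same innovations and initial value. Their difference $d_t=y_t'-y_t$ satisfies $d_t=\Phi d_{t-1}+hBy_{t-1}'$. By \eqref{eq:tail} and the fact preceding it, $|d_t|/h$ obeys the tail bound \eqref{eq:tail}.

Let $\mathcal L_t$ be the law of $(y_1',\ldots,y_t',y_{t+1},\ldots,y_T)$. The coordinates other than $t$ have the same joint law under $\mathcal L_{t-1}$ and $\mathcal L_t$. They determine $\varepsilon_1,\ldots,\varepsilon_{t-1}$, and hence $y_{t-1}$ and $d_t$. Given these coordinates, coordinate $t$ has density
\[
q_t(x)\propto f(x-\varphi_0-\Phi y_{t-1})\,f(y_{t+1}-\varphi_0-\Phi x)
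\]
under $\mathcal L_{t-1}$, the second factor being absent for $t=T$. Under $\mathcal L_t$ it has density $q_t'(x)=q_t(x-d_t)$.

Given a series with law $\mathcal L_0$, generate the indicators as follows. Let $x=(x_1,\ldots,x_T)$ be a working copy of the series. For $t=1,\ldots,T$, compute $q_t$ and $q_t'$ from the other coordinates of the current copy. Let $\kappa_t(x_t)$ be the point of $[1-\rho,1]$ nearest to
\[
(1-\rho/2)\,q_t'(x_t)/q_t(x_t).
\]
With probability $\kappa_t(x_t)$, set $R_t=1$ and keep $x_t$. Otherwise set $R_t=0$ and redraw $x_t$ from $q_t'$. After averaging over the auxiliary draws, this is a mechanism in $\mathcal M_\rho$. The final copy agrees with the original series wherever $R_t=1$.

Let $\mathcal J_t$ be the law under which $R_1,\ldots,R_t$ are i.i.d.\ Bernoulli$(1-\rho/2)$ and independent of $x\sim\mathcal L_t$. Apply step $t$ to $\mathcal J_{t-1}$. Given all the other variables, the new coordinate has density $\kappa_tq_t$ on $\{R_t=1\}$ and $(1-\int\kappa_tq_t)\,q_t'$ on $\{R_t=0\}$. The total variation distance of the result from $\mathcal J_t$ is thus at most
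\begin{equation}
\E\int\bigl|\kappa_tq_t-(1-\rho/2)q_t'\bigr|\le\E\int(q_t+q_t')\,\ind\{|\log(q_t'/q_t)|>c_\rho\},\label{eq:step}
\end{equation}
where $c_\rho>0$ is so small that $(1-\rho/2)e^{\pm c_\rho}\in[1-\rho,1]$.

For $\nu<\infty$, we have $|\log(q_t'/q_t)|\le C|d_t|$. So \eqref{eq:step} is at most $2\Prob(|d_t|>c)\le Ch^\nu$. For $\nu=\infty$, the log-ratio has law $\mathcal N(\mp\sigma^2/2,\sigma^2)$ under $q_t$ and $q_t'$ respectively, with $\sigma\le C|d_t|$. Splitting according to whether $|d_t|\le\sqrt h$ bounds \eqref{eq:step} by $Ce^{-c/h}$.

Each step is a Markov kernel and does not increase total variation. The final law is therefore within $CT\chi(h)$ of $\mathcal J_T$. Under $\mathcal J_T$, the sequence $(R_t,R_tx_t)$ is the data of the model $\theta_h$ with samples lost independently with probability $\rho/2$. This proves (e). \hfill\IEEEQED

\end{document}
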